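# Pre-Shared Directions on Arbitrary Data Streams: The Sharp Cost of a Public Seed and the Value of a Secret One

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid-order distributed SGD exchanges scalars along pre-shared random directions and sends full vectors only periodically. Its analysis takes the data to be independent of the seed that generates the directions. We ask what this independence is worth, and answer for arbitrary streams of convex Lipschitz losses, with dimension $d$, $N$ iterations and $b$ bits per iteration.

If the data may depend on the seed, or only on the current model, every protocol has regret at least
$$(1-o(1))\sqrt{N\,\frac{2^{b/d}+1}{2^{b/d}-1}}$$
in high dimension and over long horizons. A deterministic protocol attains this constant when only the broadcast is limited, and attains this order when both directions are limited.

If the seed is secret and the stream is fixed in advance, the minimax regret is $\min\{N,\sqrt{dN/b},\sqrt N+d^{3/2}/b\}$ up to logarithmic factors. The last bound is attained by a hybrid of scalar and vector steps. Secrecy therefore begins to help at $N\approx d^2/b$, and removes the whole dimension penalty at $N\approx d^3/b^2$.

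## 1. Introduction

Exchanging gradients is a main cost of training a model on several worker nodes. Omidvar, Maddah-Ali and Mahdavi (2020) reduce it by distributing a seed before optimization starts. In most iterations a worker sends one directional derivative, along a direction that every node can regenerate. Once in $\tau$ iterations it sends a gradient. With $\tau\approx d$, the average load is a constant number of scalars.

Their samples are i.i.d. In a deployed system the data may drift, and their source may know the seed or respond to the current model. Three factors then interact.

**1- Communication overhead:** A scalar step updates the model promptly but noisily. A vector step is accurate but infrequent.

**2- Regret:** On an arbitrary stream, performance is measured against the best fixed model in hindsight. Unlimited communication gives regret $\sqrt N$. With $b$ bits per iteration, the standard methods based on either kind of step give about $\sqrt{dN/b}$.

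**3- Visibility of the directions:** The error of a scalar step has mean zero only for an observer who cannot see its direction. Data that can see the direction can align with the error.

### 1.1 Main Contributions

We determine the minimax regret both with and without secrecy. Table 1 compares the results with earlier work.

**Table 1.** Regret on arbitrary streams, for $1\le b\le d$ and $N\ge d/b$.

| Method | Regret | Scope of the matching lower bound |
|---|---|---|
| Quantized gradients (van der Hoeven et al., 2021) | $\tilde O(\sqrt{dN/b})$ | each gradient encoded separately |
| Error feedback (Yang et al., 2026), compression ratio $b/d$ | $O(\sqrt{dN/b})$ | a compressor that erases whole messages |
| Theorem 1, public seed | $\Theta(\sqrt{dN/b})$, with the sharp constant for a limited broadcast | all protocols |
| Theorems 2 and 3, secret seed | $\tilde\Theta(\min\{\sqrt{dN/b},\sqrt N+d^{3/2}/b\})$ | all protocols |

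- We construct one adversary that defeats every protocol of a given rate, whatever its memory or computation. It uses linear losses and sees only the current model. The bound is asymptotically exact: one broadcast bit per coordinate, for example, multiplies the regret by $\sqrt3$.
- For a secret seed, we give a hybrid method with regret $(1+\varepsilon)\sqrt N+\tilde O(d^{3/2}/(\varepsilon k))$, using $O(k)$ scalars per iteration on average. The losses need not be smooth.
- We prove that the additive term $d^{3/2}/b$ is necessary, which locates the horizon at which secrecy starts to matter.

## 2. Related Work

Two-point gradient estimates give regret $O(\sqrt{dN})$ (Shamir, 2017), and feedback delayed by $\tau$ iterations costs a factor $\sqrt\tau$ (Weinberger and Ordentlich, 2002). A factor of about $\sqrt{d/b}$ is optimal when each gradient passes once through a $b$-bit channel (Mayekar and Tyagi, 2020; Acharya et al., 2021; van der Hoeven et al., 2021). These lower bounds do not cover a sender that later corrects its earlier messages.

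Error feedback makes such corrections (Seide et al., 2014). For a fixed smooth objective, it moves the cost of compression into lower-order terms (Stich and Karimireddy, 2020). The closest work on arbitrary streams is by Yang et al. (2026). They prove regret $\Theta(\sqrt{N/\delta})$ for worst-case $\delta$-contractive compressors, with one exchange per iteration. Their lower bound fixes a compressor that drops each message with probability $1-\delta$. We restrict only the number of bits.

Several of our tools have earlier sources.

- **Public seed.** The unrestricted value $\sqrt N$ is due to Abernethy et al. (2008). Comparing volume growth with a bit rate is the idea behind data-rate theorems in control (Tatikonda and Mitter, 2004). The upper bound applies error feedback with covering codes, as Lin et al. (2022) do offline. The new step is to show that a greedy regret adversary expands volume at exactly the matching rate.
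- **Secret seed, upper bound.** We simulate a channel by rejection sampling (Harsha et al., 2010; Feldman and Talwar, 2021). Smoothed Hessians, log-determinant potentials and restarts come from bandit convex optimization (Bubeck et al., 2017; Lattimore and György, 2023; Fokkema et al., 2024).
- **Secret seed, lower bound.** The random orthogonality penalty resembles the one in the memory lower bound of Marsden et al. (2022).

## 3. Communication-Efficient Distributed Online Algorithms

### 3.1 Problem Definition

There are $m$ workers and a server. Let $\mathbb B$ be the Euclidean unit ball in $\mathbb R^d$, and let $\Pi$ be the projection onto it. At iteration $t$, the nodes hold a common model $x_t\in\mathbb B$. Worker $i$ then receives a loss function $f_{t,i}$, and the nodes communicate. With $f_t=\frac1m\sum_if_{t,i}$, the regret is
$$\mathrm{Reg}=\sum_{t=1}^Nf_t(x_t)-\min_{u\in\mathbb B}\sum_{t=1}^Nf_t(u).$$

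### 3.2 The Proposed Algorithms

The first algorithm uses *tracking*. Fix a cover of $\mathbb B$ by balls of radius $\theta<1$. Suppose a vector starts at zero and moves by at most $J$ between messages. The sender scales the cover to the ball of radius $J/(1-\theta)$ around the receiver's estimate, and names a small ball containing the vector. Its center becomes the new estimate. By induction, the error after each message is at most $J\theta/(1-\theta)$.

> **Algorithm 1 (public seed).** Let $G$ be the running sum of the averaged subgradients at the models played. Every $L$ iterations, update a common estimate $\hat G$ by tracking. Play $x_t=\Pi(-\eta\hat G)$.

The second algorithm takes $k\in\{1,\dots,d\}$ and $\varepsilon\in(0,1]$. For a large absolute constant $C_0$, set
$$W=\frac{2dN}{\varepsilon},\quad \ell=\sqrt{C_0\ln W},\quad \delta=e^{-\ell^2/2},\quad r=\frac{16}{\varepsilon},\quad \tau=\lceil d/k\rceil,\quad q=k\tau\le2d,$$
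$$B=256\,r\ell^2\sqrt q\,(1+8d\ln W),\quad \eta=\frac1{k\sqrt N+B},\quad \sigma=\eta\ell\sqrt q,\quad \gamma=\frac{\eta\sigma}{8\ell r}.$$
Each worker extends its loss to $\mathbb R^d$ by $f(y)=\min_{x\in\mathbb B}\{f(x)+\|x-y\|\}$. We write $\|x\|_Q^2=x^\top Qx$.

> **Algorithm 2 (secret seed).** The state consists of an anchor $c$, a matrix $Q$ and a quadratic $Z$. Start from the *fresh state* $c=0$, $Q=I$, $Z(u)=\|u\|^2$. In each period of $\tau$ iterations, set $y=c$ and proceed as follows.
>
> **Scalar steps.** At iteration $t$, play $x_t=\Pi(y)$. Worker $i$ forms $h_{t,i}(\cdot)=\mathbb Ef_{t,i}(\cdot+\sigma Q^{-1/2}z)$, where $z\sim\mathcal N(0,I)$. Repeat $k$ times:
>
> 1. Take the next pre-shared $v\sim\mathcal N(0,I)$. Each worker sends the derivative of $h_{t,i}$ at $y$ along $Q^{-1/2}v/\|v\|$, rounded to within $\delta$.
> 2. Given their average $\vartheta$, the server accepts with probability $\min\{1,e^{\|v\|\vartheta/\ell-1}\}$ and broadcasts its decision. On rejection return to 1, for at most $\lceil2\ell^2\rceil$ trials.
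> 3. With the last $v$ tried, set $y\leftarrow y-\eta\ell Q^{-1/2}v$.
>
> **Vector step.** Let $g_{s,i}$ and $H_{s,i}$ be worker $i$'s smoothed gradient and Hessian at scalar step $s=1,\dots,q$. The worker draws $a_i\sim\mathcal N(0,m\gamma\sum_sH_{s,i})$ and sends $Q^{-1/2}\sum_sg_{s,i}$ and $Q^{-1/2}a_i$. The latter is replaced by zero if its norm exceeds $mN$. The server broadcasts the averages, which determine
> $$c^\circ=c-\frac\eta mQ^{-1}\sum_{s,i}g_{s,i},\qquad a^\circ=\frac1m\sum_ia_i.$$
> Rounding is fine enough that the decoded values $c^+,a$ satisfy $\|c^+-c^\circ\|_Q\le\delta$ and $\|a-a^\circ\|_{Q^{-1}}\le\delta$.
>
> **State update.** Set $Q^+=Q+aa^\top$ and $Z^+(u)=Z(u)+\langle a,u-c^+\rangle^2$. If $\operatorname{tr}Q^+>W^4$, halt and play $0$ thereafter. Otherwise, if $Z^+(c^+)>r$, restart from the fresh state. Otherwise continue from $(c^+,Q^+,Z^+)$.

### 3.3 Discussion of the Algorithms

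Algorithm 2 keeps the communication pattern of hybrid-order SGD but gives the vector step a different purpose. Its first vector erases the noise accumulated by the scalar steps. Its second vector reports directions in which the losses bend, where noise is costly, and later steps are shortened in those directions.

The rejection rule makes the noise Gaussian and independent of the gradient, up to a negligible error. Its cost can then be bounded by the same curvature that the second vector reports.

Neither algorithm has the low computational load of hybrid-order SGD. The first searches a covering code, and the second evaluates Gaussian integrals and stores a $d\times d$ matrix.

## 4. Regret Analysis

### 4.1 Assumptions and Definitions

**Assumption 1 (Losses).** Every $f_{t,i}$ is convex and 1-Lipschitz on $\mathbb B$.

**Assumption 2 (Protocols).** All randomness is part of the seed. The model $x_t$ is a function of the seed and the earlier broadcasts. These also determine the timing and length of each broadcast, so silence carries no information. Several exchanges per iteration are allowed, and local computation is unrestricted.

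A protocol has *broadcast rate* $b$ if, for every $t$, the server broadcasts at most $bt$ bits in the first $t$ iterations. For each seed, there are then at most $2^{bt}$ possible sequences $(x_1,\dots,x_t)$. The protocol has *rate* $b$ if each worker's messages obey the same limit. Taking infima over protocols of rate $b$, define
$$R_{\rm pub}=\inf\ \mathbb E_{\rm seed}\sup_{\rm losses}\mathrm{Reg},\qquad R_{\rm sec}=\inf\ \sup_{\rm losses}\mathbb E_{\rm seed}\,\mathrm{Reg}.$$
Clearly $R_{\rm sec}\le R_{\rm pub}$. Throughout, $b\ge1$, $C$ denotes an absolute constant that may change between occurrences, and
$$\kappa=\frac{2^{b/d}+1}{2^{b/d}-1}=\coth\omega,\qquad \omega=\frac{b\ln2}{2d}.$$

### 4.2 Main Results

All proofs are in the Appendix.

**Theorem 1 (Public seed).**

(a) *Let $d\ge3$ and $n=N/\kappa\ge2$. There is a randomized adversary that chooses a linear loss after seeing $x_t$, such that every protocol of broadcast rate $b$ has*
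$$\mathbb E\,\mathrm{Reg}\ge\Big(1-\frac Cd-\frac{C\ln n}n\Big)\sqrt{\kappa N}.$$

(b) *For $d\ge C$, Algorithm 1 can be run at broadcast rate $b$ so that, on every stream,*
$$\mathrm{Reg}\le\Big(1+\frac{C\ln d}{\sqrt d}\Big)\sqrt{\kappa N}.$$

(c) *For $b\le d$, it can be run at rate $b$ with $\mathrm{Reg}\le C\sqrt{dN/b}$ on every stream.*

**Theorem 2 (Secret seed, upper bound).** *Algorithm 2 has rate $O(k\ln^2(mW))$. On every stream fixed independently of the seed,*
$$\mathbb E\,\mathrm{Reg}\le(1+\varepsilon)\sqrt N+\frac{C\,d^{3/2}\ln^2W}{\varepsilon k}.$$

**Theorem 3 (Secret seed, lower bound).** *Let $b\le d$. For every protocol of broadcast rate $b$, some fixed stream gives*
$$\mathbb E\,\mathrm{Reg}\ge\frac1C\min\Big\{N,\ \sqrt{dN/b},\ \sqrt N+\frac{d^{3/2}}b\Big\}.$$

**Corollary 1.** *For $1\le b\le d$ and all $m$ and $N$,*
$$R_{\rm pub}=\Theta\big(\min\{N,\sqrt{dN/b}\}\big),\qquad R_{\rm sec}=\tilde\Theta\big(\min\{N,\sqrt{dN/b},\sqrt N+d^{3/2}/b\}\big),$$
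*where $\tilde\Theta$ hides powers of $\ln(2mdN)$.*

**Remark 1 (Value of secrecy).** Up to logarithms, $R_{\rm pub}/R_{\rm sec}$ equals 1 for $N\le d^2/b$. It then grows as $\sqrt{bN}/d$, and equals $\sqrt{d/b}$ for $N\ge d^3/b^2$. The first threshold is the time needed to transmit one $d\times d$ matrix.

**Remark 2 (What must be hidden).** The adversary in Theorem 1(a) never reads the seed or the messages. Keeping the seed secret therefore gives no asymptotic gain if each loss can respond to the model on which it is evaluated.

**Remark 3 (Dependence on $b$).** For $b\ll d$, we have $\kappa\approx2d/(b\ln2)$. One and two bits per coordinate give $\kappa=3$ and $\kappa=5/3$. As $b/d\to\infty$, the bound tends to the unrestricted value $\sqrt N$.

## 5. Conclusion

When the data can see the pre-shared directions, limited communication multiplies the regret by $\sqrt\kappa$ at every long horizon. When they cannot, scalar and vector steps together reduce the penalty to an additive $d^{3/2}/b$, which is optimal up to logarithms. We have not determined the exact constant when both directions are limited and $m>1$. The regret against data that see past models but not the current one is also left open.

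## Appendix A. Regret Proofs

### A.1 Preliminary Definitions

We use $1/x\le\coth x\le1+1/x$ and the fact that $x\coth x$ is increasing. We also use three known results.

**(F1)** (Dual averaging; see Orabona, 2019.) If $\|g_t\|\le1$ and $\bar x_t=\Pi(-\eta\sum_{s<t}g_s)$, then $\sum_{t\le N}\langle g_t,\bar x_t-u\rangle\le\frac1{2\eta}+\frac{\eta N}2$ for all $u\in\mathbb B$.

**(F2)** (Rogers, 1963.) For $d\ge9$ and $0<\theta<1$, at most $Cd^{5/2}\theta^{-d}$ balls of radius $\theta$ are needed to cover $\mathbb B$.

**(F3)** (Wilks' distribution; see Muirhead, 1982.) Let $U\in\mathbb R^{d\times K}$ have orthonormal columns. Let $P$ be a uniformly random orthogonal projection of rank $d'$, with $K\le\min\{d',d-d'\}$. Then $\det(U^\top PU)$ is distributed as a product of independent $\mathrm{Beta}(\frac{d'-i+1}2,\frac{d-d'}2)$ variables, $i=1,\dots,K$.

**Definition 1 (Greedy adversary).** The adversary has a state $(G,p)\in\mathbb R^{d+1}$. On seeing $x\in\mathbb B$, it sets $w=G+px$ and $M=I-xx^\top$. It picks a unit vector $g$ maximizing $2\langle g,w\rangle+g^\top Mg$ and gives every worker the loss $\langle g,\cdot\rangle$. Its new state is
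$$(G',p')=(G+g,\ p-\langle g,x\rangle).$$

**Definition 2 (Ideal process).** This is Algorithm 2 with two changes. No $a_i$ is replaced by zero, and the direction used in a scalar step is drawn exactly from $\mathcal N(Q^{-1/2}g/\ell,I)$, where $g$ is the averaged smoothed gradient. Rounding in the vector step is retained.

**Definition 3 (Potential).** For a fixed comparator $u\in\mathbb B$, put
$$\Psi(z)=(1+\varepsilon)r\big(\sqrt{r^2+z}-r\big),\qquad V=\tfrac12\|u-c\|_Q^2-\tfrac12Z(u)+\Psi(Z(u)).$$

Call a quantity *negligible* if it is at most $\delta(\ell W)^C$ with $C$ independent of $C_0$. Since $\delta=W^{-C_0/2}$, a large $C_0$ makes each such quantity below at most $\eta/N$. It also ensures $\ell\ge2$ and $\delta\le\min\{\sigma,W^{-2}\}$. From $\eta B\le1$ and $q\le2d$,
$$\sigma\ell d\le1,\qquad \eta\le\sigma,\qquad \eta q\le\sigma\sqrt d,\qquad \gamma q\sqrt d/\sigma\le1.\tag{1}$$

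### A.2 Preliminary Lemmas

The first lemma shows that a greedy step either decreases $p^2-\|G\|^2$ substantially or expands volume substantially.

**Lemma 1.** *Let $d\ge3$. In Definition 1, put $w'=G'+p'x$ and $\rho=\|w'\|$. Then $\rho\ge1$, $g=w'/\rho$, and*
$$(p^2-\|G\|^2)-(p'^2-\|G'\|^2)\ge2\rho-1.\tag{2}$$
*The old state is thus the image of the new state under the map*
$$\Theta_x(G',p')=\big(G'-w'/\rho,\ p'+\langle w',x\rangle/\rho\big).$$
*At every point with $\rho\ge1$, this map is smooth and $|\det D\Theta_x|\le(1-1/\rho)^{d-2}$.*

*Proof.* We have $w'=w+Mg$. First-order optimality on the sphere gives $w'=\rho_0g$ for some real $\rho_0$. Second-order optimality gives $v^\top Mv\le\rho_0$ for unit $v\perp g$. Taking $v$ orthogonal to both $g$ and $x$ yields $\rho_0\ge1$, so $\rho_0=\rho$.

Substituting $G=G'-g$ and $p=p'+\langle g,x\rangle$ shows that the left side of (2) equals $2\langle w',g\rangle-1+\langle g,x\rangle^2$. This proves (2).

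Let $P=I-gg^\top$, $E=\binom{I}{-x^\top}$ and $F=(I\ \ x)$. Then $D\Theta_x=I-EPF/\rho$ and $FE=M$. Hence $\det D\Theta_x=\det(I-PMP/\rho)$. The eigenvalues of $PMP$ lie in $[0,1]$, and at least $d-2$ of them equal 1. ∎

**Lemma 2.** *Let $f$ be convex and 1-Lipschitz on $\mathbb R^d$. Let $h(y)=\mathbb Ef(y+\sigma z)$, $g=\nabla h(y)$ and $H=\nabla^2h(y)$. Then $\|g\|\le1$, $0\preceq H\preceq I/\sigma$ and $\operatorname{tr}H\le\sqrt d/\sigma$. For $w=u-y$,*
$$h(y)-f(u)\le-\langle g,w\rangle+2\sigma^2\operatorname{tr}H-\frac{\sigma\,w^\top Hw}{\ell\|w\|}+\delta\|w\|,$$
*where the fraction is zero if $w=0$.*

*Proof.* Put $X=y+\sigma z$. The first claims follow from convexity and the identities $g=\mathbb E\nabla f(X)$ and $H=\mathbb E[\nabla f(X)z^\top]/\sigma$.

Let $\Delta_x=f(x)-f(X)-\langle\nabla f(X),x-X\rangle\ge0$. Since $f(y)\le h(y)$,
$$0\le\mathbb E(\Delta_y+\Delta_u)\le f(u)-h(y)-\langle g,w\rangle+2\sigma^2\operatorname{tr}H.$$
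This settles the case $w=0$. Otherwise, $\zeta=\langle z,w\rangle/\|w\|$ is standard normal. The difference $\Delta_y-\Delta_u=f(y)-f(u)+\langle\nabla f(X),w\rangle$ is at most $2\|w\|$ in absolute value. Splitting at $|\zeta|=\ell$ gives
$$\frac{\sigma\,w^\top Hw}{\|w\|}=\mathbb E\,\zeta(\Delta_y-\Delta_u)\le\ell\,\mathbb E(\Delta_y+\Delta_u)+2\delta\|w\|.$$
Divide by $\ell\ge2$ and combine the two displays. ∎

**Lemma 3.** *In the fresh state, $V\le(1+\varepsilon)/2$. In any state with $Z(c)\le4r$, we have $V\ge\varepsilon Z(c)/8$.*

*Proof.* The first claim follows from $\Psi(z)\le(1+\varepsilon)z/2$.

Put $x=\sqrt{Z(u)}$ and $\zeta=\sqrt{Z(c)}$. By construction, $Z(u)=\|Au-e\|^2$ for some $A,e$ with $A^\top A=Q$. Therefore
$$|x-\zeta|\le\|u-c\|_Q\le x+\zeta.\tag{3}$$
Also, $\Psi(x^2)=(1+\varepsilon)rx^2/(r+\sqrt{r^2+x^2})$.

If $x\le4\sqrt r=\sqrt\varepsilon\,r$, then $\Psi(x^2)\ge(1+\varepsilon/2)x^2/2$. Hence $V\ge(x-\zeta)^2/2+\varepsilon x^2/4\ge\varepsilon\zeta^2/8$.

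If $x>4\sqrt r$, then $\Psi(x^2)\ge2\sqrt r\,x\ge\zeta x$, because $\Psi(x^2)/x$ is increasing. Hence $V\ge\zeta^2/2$. ∎

**Lemma 4.** *Consider a period of the ideal process, conditional on its past. Let $f_s$, $h_s$ and $y_s$ be the averaged loss, the averaged smoothed loss and the point at scalar step $s$, and let $g_s=\nabla h_s(y_s)$. Let $V^+$ be the potential of $(c^+,Q^+,Z^+)$. Then $Z^+(c^+)\le4r$, and up to a negligible term,*
$$\eta\,\mathbb E\sum_{s=1}^q\big(h_s(y_s)-f_s(u)\big)\le\mathbb E\Big[V-V^++\frac{\eta^2}2\sum_s\|g_s\|_{Q^{-1}}^2+256\,\sigma\ell r\min\{1,\|a\|^2_{Q^{-1}}\}\Big].$$

*Proof.* The extended losses are convex and 1-Lipschitz, being infimal convolutions with the norm. At the start of the period, $\|c\|^2\le Z(c)\le r$ and $\operatorname{tr}Q\le W^4$. Thus $\|u-c\|_Q\le W^2(1+\sqrt r)$.

Change coordinates so that $Q=I$. The losses remain 1-Lipschitz, since originally $Q\succeq I$. With independent standard Gaussian vectors $\xi_s$,
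$$y_{s+1}=y_s-\eta g_s+\eta\ell\xi_s.$$
Put $H_s=\nabla^2h_s(y_s)$, $e_s=\eta\ell\sum_{j<s}\xi_j$ and $\nu=3\sigma\ell\sqrt d\le3$. By (1), $\|c^+-c\|\le\eta q+\delta\le\nu$. Applying (3) with $c^+$ in place of $u$ gives
$$Z^+(c^+)=Z(c^+)\le(\sqrt r+3)^2\le4r.$$

Apply Lemma 2 at each $y_s$, with $w_s=u-y_s$. The terms $\delta\,\mathbb E\|w_s\|$ are negligible. We treat the others in turn.

*Linear term.* The points $y_s-e_s$ move by $-\eta g_s$, from $c$ to $c^\circ$. Therefore
$$\eta\sum_s\langle g_s,y_s-e_s-u\rangle=\tfrac12\|u-c\|^2-\tfrac12\|u-c^\circ\|^2+\frac{\eta^2}2\sum_s\|g_s\|^2.\tag{4}$$
Replacing $c^\circ$ by $c^+$ has a negligible effect.

*Noise term.* The stream does not depend on the seed, so the functions $h_s$ are fixed under our conditioning. Gaussian integration by parts gives
$$\mathbb E\langle g_s,e_s\rangle=\eta^2\ell^2\sum_{j<s}\mathbb E\operatorname{tr}\big[H_s(I-\eta H_{s-1})\cdots(I-\eta H_{j+1})\big]\le\sigma^2\,\mathbb E\operatorname{tr}H_s.\tag{5}$$
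The inequality holds because $H_s\succeq0$ and every other factor has norm at most 1, as $\eta\le\sigma$.

*Curvature term.* Put $w=u-c^+$ and $S=\sqrt{r^2+Z(u)}$. By Gaussian concentration, $\|e_s\|\le\sigma(\sqrt d+\ell)$ except with probability $\delta$. On this event, $y_s$ is within $\nu$ of both $c$ and $c^+$. Then (3) gives $\|w_s\|\le\sqrt{Z(u)}+\sqrt r+\nu\le2S$. Moreover,
$$w_s^\top H_sw_s\ge\tfrac12w^\top H_sw-\nu^2\operatorname{tr}H_s,$$
and $\nu^2\le2\sigma\ell r$ by (1). Hence
$$\frac{\eta\sigma\,w_s^\top H_sw_s}{\ell\|w_s\|}\ge\frac{2\gamma r}S\,w^\top H_sw-\eta\sigma^2\operatorname{tr}H_s.\tag{6}$$
Off this event, the left side is nonnegative and the right side is at most $\|w\|^2\le W^C$. So (6) holds in expectation up to a negligible term.

Since $\Psi$ is concave and $\Psi'(Z(u))\le r/S$,
$$\Psi(Z^+(u))-\Psi(Z(u))\le\frac rS\langle a,w\rangle^2\le\frac{2r}S\langle a^\circ,w\rangle^2+2\delta^2\|w\|^2.$$
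Given the scalar steps, $w$ is fixed and $a^\circ\sim\mathcal N(0,\gamma\sum_sH_s)$. Thus the first terms on the right of (6), summed over $s$, dominate the increase of $\Psi$ in expectation, up to a negligible term.

Finally, $\|w\|_{Q^+}^2-Z^+(u)=\|w\|^2-Z(u)$. So the decrease of half the squared distance in (4), minus the increase of $\Psi$, equals $V-V^+$.

*Trace terms.* Lemma 2, (5) and (6) together leave $4\eta\sigma^2\sum_s\operatorname{tr}H_s=32\sigma\ell r\,T$, where $T=\gamma\sum_s\operatorname{tr}H_s\le1$ by (1). Given the scalar steps, $Y=\|a^\circ\|^2$ has mean $T$ and second moment at most $3T^2$. Since $\min\{1,Y\}\ge Y-Y^2/4$,
$$T\le4\,\mathbb E\min\{1,Y\}\le8\,\mathbb E\min\{1,\|a\|^2\}+8\delta^2.$$
Adding the four estimates proves the lemma. ∎

**Lemma 5.** *The expected regrets of Algorithm 2 and the ideal process differ by $O(1)$.*

*Proof.* In a scalar step, put $\alpha=Q^{-1/2}g/\ell$, so that $\|\alpha\|\le1/\ell$. The acceptance probability $\pi(v)$ is within $\delta\|v\|$ of $\min\{1,\pi^*(v)\}$, where $\pi^*(v)=e^{\langle\alpha,v\rangle-1}$.

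Weighting $\mathcal N(0,I)$ by $\pi^*$ gives $\mathcal N(\alpha,I)$ with total mass $e^{\|\alpha\|^2/2-1}\ge1/e$. Under $\mathcal N(\alpha,I)$, the event $\pi^*>1$ has probability at most $e^{-(\ell-1/\ell)^2/2}\le e\delta$. Hence $\mathbb E|\pi-\pi^*|\le\delta(\sqrt d+2)$.

Each trial therefore succeeds with probability at least $1/3$, and all trials fail with probability at most $\delta$. The direction used is within total variation $C\delta\sqrt d$ of $\mathcal N(\alpha,I)$.

By Lemma 2 and (1), $\mathbb E\|Q^{-1/2}a_i\|^2\le m$. Markov's inequality and a union bound show that some $a_i$ is replaced by zero with probability at most $1/N$.

The two processes can thus be coupled to agree except with probability $O(1/N)$. Since $|\mathrm{Reg}|\le2N$, the claim follows. ∎

### A.3 Proof of Theorem 1

**Part (a).** Set
$$\lambda=\frac d{d-2}\Big(1+\frac{8\ln n}n\Big)\le12,\qquad R=\frac{\sqrt{\kappa N/\lambda}}{1+2/n}.$$
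Start the greedy adversary at a uniformly random point $(G_0,p_0)$ of
$$S_0=\{(G,p):\ \|G\|\le R/n,\ \ R+R/n\le p\le R+2R/n\}.$$
Each step moves $G$ and $p$ by at most 1. The final state therefore lies in a fixed cylinder $S_N$ with
$$\frac{\operatorname{vol}S_N}{\operatorname{vol}S_0}\le\Big(1+\frac{2Nn}R\Big)^{d+1}\le(1+14n^{3/2})^{d+1}\le n^{8d}.$$

Fix the seed, and consider a run with $\mathrm{Reg}=\sum_t\langle g_t,x_t\rangle+\|\sum_tg_t\|\le R$. Then
$$p_N=p_0-\sum_t\langle g_t,x_t\rangle\ge R/n+\Big\|\sum_tg_t\Big\|\ge\|G_N\|.$$
Summing (2) gives $\sum_t(2\rho_t-1)\le p_0^2\le\kappa N/\lambda\le N\coth(\lambda\omega)$. Equivalently, the mean of the $\rho_t$ is at most $1/(1-e^{-2\lambda\omega})$. The function $\ln(1-1/\rho)$ is increasing and concave, so
$$\prod_t(1-1/\rho_t)\le e^{-2\lambda\omega N}.\tag{7}$$

For each of the at most $2^{bN}=e^{2d\omega N}$ model sequences $\chi=(x_1,\dots,x_N)$, put $\Theta_\chi=\Theta_{x_1}\circ\cdots\circ\Theta_{x_N}$. Let $E_\chi\subseteq S_N$ be the compact set of points whose backward orbit has all $\rho_t\ge1$ and satisfies (7).

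Every initial state leading to $\mathrm{Reg}\le R$ belongs to some $\Theta_\chi(E_\chi)$. By Lemma 1, $|\det D\Theta_\chi|\le e^{-2\lambda\omega N(d-2)}$ on $E_\chi$. The change-of-variables inequality now gives
$$\Pr(\mathrm{Reg}\le R)\le e^{2d\omega N}\,e^{-2\lambda\omega N(d-2)}\,n^{8d}=e^{-16d\omega N(\ln n)/n}\,n^{8d}\le n^{-8d},$$
where we used $\omega N\ge N/\kappa=n$.

Since $\mathrm{Reg}\ge-2N$ always, $\mathbb E\,\mathrm{Reg}\ge R-(R+2N)n^{-8d}$. Substituting the value of $R$ and $N=\sqrt n\sqrt{\kappa N}$ proves (a).

**Part (b).** Suppose $\|\hat G-G\|\le D$ whenever a model is chosen. Then $\|x_t-\bar x_t\|\le\eta D$. By convexity and (F1), the choice $\eta=((1+2D)N)^{-1/2}$ gives
$$\mathrm{Reg}\le\sqrt{(1+2D)N}.\tag{8}$$

Here the server knows $G$. Take $L=\lceil\sqrt d/b\rceil$ and broadcast $\lfloor Lb\rfloor$ bits after every $L$ iterations. By (F2), we may track with $\ln(1/\theta)=2L\omega'$, where $\omega'=\omega(1-C\ln d/\sqrt d)$. Then $D=L\theta/(1-\theta)+L-1$, so
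$$1+2D=L-1+L\coth(L\omega').$$
If $L=1$, this is at most $\kappa\omega/\omega'$. If $L>1$, it is at most $2L+1/\omega'$, where $1/\omega'\le\kappa\omega/\omega'$ and $L\le2\sqrt d/b\le\kappa/\sqrt d$. Both cases give (b).

**Part (c).** Take $L=\lceil3d/b\rceil$ and $\theta=1/2$, for which $5^d$ balls suffice. The server tracks each worker's sum to within $L$. Its average estimate moves by at most $3L$ between messages, and the broadcast tracks that estimate to within $3L$. Thus $D<5L$, and (8) gives (c). ∎

### A.4 Proof of Theorem 2

An iteration uses $O(k\ell^2)$ scalars of $O(\ell^2)$ bits each. A vector step uses $O(d\ln(mW))$ bits and follows at least $d/k$ iterations. This gives the stated rate.

By Lemma 5, it suffices to analyze the ideal process. Let $u$ be a best comparator, which is fixed because the stream is. For the analysis, complete the last period with zero losses.

*Halting.* In the original coordinates, $H_s=\mathbb E[\nabla f_s(X)z^\top]Q^{1/2}/\sigma$ with $X=y_s+\sigma Q^{-1/2}z$. So $\operatorname{tr}H_s\le\sqrt{\operatorname{tr}Q}/\sigma$. By (1) and $\|a-a^\circ\|\le\delta W^2\le1$,
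$$\mathbb E[\operatorname{tr}Q^+\mid\text{past}]\le\operatorname{tr}Q+2\sqrt{\operatorname{tr}Q}+2.$$
Restarts do not increase the trace. By Jensen's inequality, $\sqrt{\mathbb E\operatorname{tr}Q}$ grows by at most 2 per period. The probability of halting is thus at most $N(\sqrt d+2N)^2/W^4\le1/N$. Iterations after a halt contribute $O(1)$ to the expected regret, and the sums below run over the periods executed.

*Epochs.* Split the periods into epochs at the restarts. Within an epoch,
$$\min\{1,\|a\|^2_{Q^{-1}}\}\le2\ln(\det Q^+/\det Q).$$
At the start of the epoch's last period, $\ln\det Q\le4d\ln W$. These minima therefore sum to at most $1+8d\ln W$. The last term in Lemma 4 then sums to at most $\eta B\le1$ per epoch.

By Lemma 3, an epoch starts with $V\le(1+\varepsilon)/2\le1$ and ends with $V^+\ge0$. If it ends in a restart, then $V^+\ge\varepsilon r/8=2$. For such an epoch, the potential differences and last terms in Lemma 4 have a nonpositive total. At most one epoch ends otherwise.

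We have $\|g_s\|_{Q^{-1}}\le1$, and at most $kN$ of the gradients are nonzero. Summing Lemma 4 gives
$$\mathbb E\sum_s\big(h_s(y_s)-f_s(u)\big)\le\frac{1+\varepsilon}{2\eta}+B+\frac{\eta kN}2+O(1).\tag{9}$$

*From steps to iterations.* For $x\in\mathbb B$ we have $\|x-y\|\ge\|x-\Pi y\|$. Hence each extended loss agrees with the original on $\mathbb B$ and satisfies $f(\Pi y)\le f(y)$. By Jensen's inequality, $f_t(x_t)\le h(y)$ at the first step of iteration $t$, where $h$ is that iteration's smoothed loss.

Within an iteration, convexity and $\mathbb E[y_{s+1}-y_s\mid\text{past}]=-\eta Q^{-1}g_s$ give $\mathbb Eh(y_s)\le\mathbb Eh(y_{s+1})+\eta$. So $\mathbb Ef_t(x_t)$ exceeds the average of $\mathbb Eh(y_s)$ over the $k$ steps by at most $\eta(k-1)/2$. Dividing (9) by $k$,
$$\mathbb E\,\mathrm{Reg}\le\frac{1+\varepsilon}{2\eta k}+\frac Bk+\frac{\eta kN}2+O(1)\le(1+\varepsilon)\sqrt N+\frac{2B}k+O(1).$$
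Since $B=O(d^{3/2}\ln^2W/\varepsilon)$, the theorem follows. ∎

### A.5 Proof of Theorem 3

Taking the first coordinate with independent random signs as the losses gives expected regret at least $\sqrt{N/2}$, by Khintchine's inequality. This settles $d<8$. For $d\ge8$, put
$$L=\min\{N,\lfloor d/b\rfloor\},\qquad K=\min\{\lfloor N/L\rfloor,\lfloor d/8\rfloor\}.$$
Then $L\sqrt K\ge C^{-1}\min\{N,\sqrt{dN/b},d^{3/2}/b\}$. It therefore suffices to prove a lower bound of $L\sqrt K/C$.

*The stream.* Draw a uniformly random orthonormal basis $a_1,\dots,a_d$. Let $P_0$ project onto its last $\lceil d/2\rceil$ vectors, and put
$$P_j=P_0+\sum_{i\le j}a_ia_i^\top,\qquad u=K^{-1/2}\sum_{j\le K}a_j.$$
In the $j$-th block of $L$ iterations, $j=1,\dots,K$, every worker receives the loss $\|P_j(x-u)\|$. Later losses are zero. The loss in block $j$ vanishes at $u$ and depends only on $P_0,a_1,\dots,a_j$.

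Let $\bar x_j$ be the average model in block $j$, with $\bar x_0=0$. Put $e_j=\sqrt K\|P_j(\bar x_j-u)\|$, so that $e_0=0$. By convexity, $\mathrm{Reg}\ge(L/\sqrt K)\sum_je_j$.

Define the constant $\beta$ by $8(2\beta)^{1/4}=2^{-32}$. Suppose, for a contradiction, that $\mathbb E\sum_je_j\le\beta K/8$.

*Small regret forces a small determinant.* Call $j$ *good* if $\langle a_j,\bar x_{j-1}\rangle\le0$ and $e_{j-1}+e_j\le\beta$. Given the seed and $P_0,a_1,\dots,a_{j-1}$, the vector $\bar x_{j-1}$ is fixed and $a_j$ is symmetric. The first condition thus holds with probability at least $1/2$. By Markov's inequality, the second fails for at most $K/4$ indices in expectation. So at least $K/4$ indices are good in expectation, and with probability at least $1/8$ there are at least $K/8$ good indices.

For good $j$, the vector $\Delta_j=\sqrt K(\bar x_j-\bar x_{j-1})$ satisfies
$$\langle a_j,\Delta_j\rangle\ge1-e_j\ge\tfrac12,\qquad\|P_{j-1}\Delta_j\|\le e_{j-1}+e_j\le\beta.$$
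As a function of the model sequence, choose $U\in\mathbb R^{d\times K}$ with orthonormal columns whose span contains all the $\Delta_j$. For each seed there are at most $2^{bLK}\le2^{dK}$ possible matrices $U$. In particular, the matrices $\Lambda_j=U^\top P_jU$ are almost surely invertible. The ratio
$$\frac{\det\Lambda_j}{\det\Lambda_{j-1}}=1+a_j^\top U\Lambda_{j-1}^{-1}U^\top a_j$$
is always at least 1. For good $j$, the Cauchy–Schwarz inequality bounds it below by $\langle a_j,\Delta_j\rangle^2/\|P_{j-1}\Delta_j\|^2\ge(2\beta)^{-2}$. Since $\det\Lambda_K\le1$,
$$\Pr\big(\det\Lambda_0\le(2\beta)^{K/4}\big)\ge1/8.\tag{10}$$

*A small determinant is too unlikely.* Fix $U$ and let $s=\lfloor d/8\rfloor\ge d/16$. Each factor $\mathrm{Beta}(\alpha,\alpha')$ in (F3) has $\alpha\ge3d/16$ and $\alpha+\alpha'\le d/2$. Its moment of order $-s$ is
$$\prod_{i=1}^s\frac{\alpha+\alpha'-i}{\alpha-i}\le8^s.$$
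By Markov's inequality,
$$\Pr\big(\det(U^\top P_0U)\le(2\beta)^{K/4}\big)\le\big(8(2\beta)^{1/4}\big)^{sK}\le2^{-2dK}.$$
The seed is independent of $P_0$. Conditioning on it and taking a union bound over the possible $U$ bounds the probability in (10) by $2^{-dK}<1/8$, a contradiction.

Hence $\mathbb E\,\mathrm{Reg}\ge\beta L\sqrt K/8$ on average over the basis, and so also for some fixed basis. ∎

### A.6 Proof of Corollary 1

*Upper bounds.* Playing $0$ gives regret at most $N$, and Theorem 1(c) gives $C\sqrt{dN/b}$. For the remaining bound, let $b_0=C\ln^2(2mdN)$ and apply Theorem 2 with $\varepsilon=1$. If $b\ge b_0$, take $k=\lfloor b/b_0\rfloor$. Otherwise take $k=1$ and treat each group of $\lceil b_0/b\rceil$ iterations as one, with the averaged loss. This changes the bound only by logarithmic factors.

*Lower bounds.* Theorem 3 gives the bound on $R_{\rm sec}$. For $R_{\rm pub}$, note that $\kappa=\Theta(d/b)$. If $d$ and $N/\kappa$ both exceed a large constant, apply Theorem 1(a). Otherwise the bound of Theorem 3 is already of order $\min\{N,\sqrt{dN/b}\}$, and $R_{\rm pub}\ge R_{\rm sec}$. ∎
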